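# A short proof of the error estimate for a sparse grid probability density estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Roberts and Bolt outlined a proof of an $L^2$ error bound for the density estimator obtained by projecting a sample onto a piecewise linear sparse grid space. We give a short and complete proof, for independent data from a density in $H^2_{\rm mix}([0,1]^d)$ that vanishes on the boundary. The boundary condition is tacit in the original. It cannot be omitted unless boundary functions are added to the space, a case we also treat. One inequality, a union bound for commuting projections, replaces both the combination formula and the sparse grid approximation theorem. It also lowers the two logarithmic exponents in the bound from $d-1$ and $d$ to $(d-1)/2$.

## Contents

1. Introduction
2. Grid spaces and their projections
3. Estimation of the density
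   - 3.1 Proof of the error estimate
   - 3.2 The empirical error on one grid
   - 3.3 Nonzero boundary values

References

## 1 Introduction

A histogram with bin width $h$ in $d$ dimensions has $h^{-d}$ bins, so it is usable only when $d$ is small. Roberts and Bolt [11] replaced the piecewise constant functions of the histogram by a sparse grid space, which has dimension $O(|\log h|^{d-1}h^{-1})$. For $n$ data points from a density $p\in H^2_{\rm mix}$, their main theorem bounds the error of the resulting estimator $p_j$, with grid size $h_j=2^{-j}$, by

$$
\mathbb E\|p_j-p\|_{L^2}\le C\Big(|\log h_j|^{d-1}h_j^2\,\|p\|_{H^2_{\rm mix}}+|\log h_j|^{d}\,(nh_j)^{-1/2}\Big). \tag{1}
$$

Their argument takes the data to be independent and needs $p$ to vanish on the boundary, as the grid functions do (see Remark 4). The first term comes from the sparse grid approximation theorem, which they quote and which is reviewed by Bungartz and Griebel [3]. The second comes from the combination formula and eigenvalue bounds for mass matrices.

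Related analyses also split the error into bias and variance. The closest is that of Deluzet, Guillet and Narski [5], for the periodic B-spline version of the estimator. They bound the bias in $L^2$, and the statistical error in $L^1$ by $O(|\log h|^{(d-1)/2}(nh)^{-1/2})$. Akakpo [1] bounds the variance of hyperbolic wavelet estimators by $\|p\|_\infty/n$ times the dimension of the space. That argument is quick, but does not give the second term of (1), which is independent of $p$. The approximation error is usually estimated by summing an infinite tail of increments, as by Griebel and Harbrecht [8], or by tracking cancellations in the combination formula, as by Guillet [9]. Wasilkowski and Woźniakowski [12] give explicit bounds for general tensor product problems. The exponent $(d-1)/2$ for orthogonal projection is familiar from this literature [8, 12].

In this note we bound the whole error at once. The squared norm of any function is at most the sum of its squared projections onto the uniform grids of level $j$ and its squared product remainders of level $j+1$ (Lemma 1). For the function $p_j-p$, each projection is a sampling error on a single uniform grid, and each remainder does not involve the data. Both reduce to one dimensional estimates, and it remains only to count the terms.

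Thus no projection onto the sparse grid space has to be identified or estimated. There is no alternating sum, no series to estimate, and no use of wavelet stability or mass matrices. Under the assumptions above, and for $j\ge d$, the proof gives (1) with both exponents lowered to $(d-1)/2$ and with a constant independent of $d$. No cited result is used in the proofs.

The Boolean algebra of commuting projections goes back to Gordon [7] and Delvos [6], who obtain exact formulas for Boolean sums and their remainders. Hegland, Garcke and Challis [10] analyse the combination formula through such projections. In that language the combination formula is inclusion–exclusion, and our observation is that the union bound suffices, for the sum and the remainder alike. The two estimates on a single grid are standard, and we prove them in full.

## 2 Grid spaces and their projections

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm on the unit interval or the unit cube. The space $H^2_{\rm mix}$ consists of the functions on $[0,1]^d$ for which

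$$
\|u\|_{H^2_{\rm mix}}^2=\sum_{\alpha\in\{0,1,2\}^d}\|D^\alpha u\|^2<\infty .
$$

Logarithms are to base 2, so that $|\log h_j|=j$. Another base only changes the constant in (1).

For $k\ge0$, let $\mathbb V_k$ be the space of continuous functions on $[0,1]$ that vanish at $0$ and $1$ and are linear between consecutive multiples of $2^{-k}$. These spaces are nested, $\mathbb V_0=\{0\}$, and their union is dense in $L^2(0,1)$. Let $P_k$ be the orthogonal projection onto $\mathbb V_k$. For $k\ge1$, let $R_k=\mathrm{Id}-P_{k-1}$.

Bold letters denote vectors of $d$ positive integers. We order them entrywise and put $|\mathbf k|=k_1+\dots+k_d$. Define

$$
\mathbb V_{\mathbf k}=\bigotimes_{s=1}^d\mathbb V_{k_s},\qquad
P_{\mathbf k}=\bigotimes_{s=1}^dP_{k_s},\qquad
R_{\mathbf k}=\bigotimes_{s=1}^dR_{k_s},\qquad
\mathbb S_j=\sum_{|\mathbf k|\le j}\mathbb V_{\mathbf k}.
$$

Then $\mathbb S_j$ is the sparse grid space of [11], since $\mathbb V_{\mathbf k}$ is the sum of the hierarchical subspaces with index at most $\mathbf k$. It is nonzero exactly when $j\ge d$.

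**Lemma 1 (Union bound)** *For $j\ge d$ and $u\in L^2([0,1]^d)$,*

$$
\|u\|^2\le\sum_{|\mathbf k|=j}\|P_{\mathbf k}u\|^2+\sum_{|\mathbf k|=j+1}\|R_{\mathbf k}u\|^2 .
$$

**Proof.** Choose an orthonormal basis of $\mathbb V_1$, extend it to one of $\mathbb V_2$, and so on. Say that the functions added at step $m$ have level $m$. Their $d$-fold tensor products $\psi$ form an orthonormal basis of $L^2([0,1]^d)$, and each has a vector of levels $\mathbf m$.

By Parseval's identity, $\|u\|^2$ is the sum of all the numbers $(u,\psi)^2$. Likewise $\|P_{\mathbf k}u\|^2$ is the sum of those with $\mathbf m\le\mathbf k$, and $\|R_{\mathbf k}u\|^2$ is the sum of those with $\mathbf m\ge\mathbf k$. If $|\mathbf m|\le j$, then $\mathbf m\le\mathbf k$ for some $\mathbf k$ with $|\mathbf k|=j$. Otherwise $\mathbf m\ge\mathbf k$ for some $\mathbf k$ with $|\mathbf k|=j+1$. So every $(u,\psi)^2$ is counted on the right at least once. ∎

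The next lemma is the usual error bound for linear interpolation, applied in each variable. Guillet [9] gives a version for splines of any degree.

**Lemma 2 (Remainder)** *If $u\in H^2_{\rm mix}$ vanishes on the boundary of the cube, then $\|R_{\mathbf k}u\|\le4^{-|\mathbf k|}\|u\|_{H^2_{\rm mix}}$.*

**Proof.** Let $f\in H^2(0,1)$ vanish at $0$ and $1$, and let $g$ be $f$ minus its interpolant in $\mathbb V_{k-1}$. On each mesh interval, of length $h=2^{1-k}$, the function $g$ vanishes at both ends and $g''=f''$. Hence the $r$th sine coefficient of $g$ on that interval is $-(h/r\pi)^2$ times that of $f''$. Summing squares gives

$$
\|R_kf\|\le\|g\|\le(h/\pi)^2\|f''\|\le4^{-k}\|f''\| .
$$

The map $f\mapsto f''$ is a bijection from these functions onto $L^2(0,1)$. So there is a linear operator $T_k$ on $L^2(0,1)$ with

$$
R_kf=T_kf'',\qquad\|T_k\|\le4^{-k}. \tag{2}
$$

This identity applies to $u$ on almost every line parallel to a coordinate axis. A bounded operator acting in one variable commutes with bounded operators and weak derivatives in the other variables. We may therefore use (2) for each factor of $R_{\mathbf k}$ in turn, obtaining

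$$
R_{\mathbf k}u=(T_{k_1}\otimes\dots\otimes T_{k_d})\,\partial_1^2\cdots\partial_d^2u .
$$

By Fubini's theorem, the operator in parentheses has norm at most $4^{-|\mathbf k|}$. ∎

## 3 Estimation of the density

The estimator is defined from data $X_1,\dots,X_n\in[0,1]^d$ by a Galerkin condition.

**Problem 1** *Determine $p_j\in\mathbb S_j$ satisfying*

$$
(p_j,v)=\frac1n\sum_{i=1}^nv(X_i)\qquad\text{for every }v\in\mathbb S_j .
$$

The right side is a linear functional on a finite dimensional inner product space, so there is exactly one solution.

**Theorem 3 (Error estimate)** *Let $X_1,\dots,X_n$ be independent, with a common density $p\in H^2_{\rm mix}$ that vanishes on the boundary of $[0,1]^d$. For $j\ge d$,*

$$
\mathbb E\|p_j-p\|^2\le\binom{j}{d-1}\Big(h_j^4\,\|p\|_{H^2_{\rm mix}}^2+\frac{4^d}{nh_j}\Big). \tag{3}
$$

*In particular,*

$$
\mathbb E\|p_j-p\|\le7\,|\log h_j|^{(d-1)/2}\Big(h_j^2\,\|p\|_{H^2_{\rm mix}}+(nh_j)^{-1/2}\Big). \tag{4}
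$$

Since $|\log h_j|\ge1$, the bound (4) implies (1). At the remaining levels $1\le j<d$ we have $p_j=0$, and (1) follows from $\|p\|\le\|p\|_{H^2_{\rm mix}}$ with $C=4^d$.

For fixed $p$ and $d$, taking $h_j$ of order $n^{-1/5}$ gives an expected error of $O\big((\log n)^{(d-1)/2}n^{-2/5}\big)$.

**Remark 4** The boundary condition is not written in the theorem of [11], but the hierarchical expansion used there presupposes it, and (1) is false without it. Take $d=1$ and $p=1$. Then $p-p_j$ is linear on $[0,h_j]$ and equals $1$ at $0$, so inequality (6) below gives $\|p-p_j\|\ge h_j^{1/2}/2$ for every sample. This contradicts (1) on letting $n\to\infty$ and then $j\to\infty$. Subsection 3.3 shows that (1) holds for every density in $H^2_{\rm mix}$ once the space includes boundary functions.

### 3.1 Proof of the error estimate

Apply Lemma 1 to $u=p_j-p$.

The first sum has $\binom{j-1}{d-1}\le\binom{j}{d-1}$ terms. Subsection 3.2 shows that each satisfies

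$$
\mathbb E\|P_{\mathbf k}(p_j-p)\|^2\le\frac{4^d}{nh_j}. \tag{5}
$$

The second sum has $\binom{j}{d-1}$ terms. If $|\mathbf k|=j+1$ and $|\mathbf m|\le j$, then $m_s\le k_s-1$ for some $s$, so $R_{\mathbf k}$ annihilates $\mathbb V_{\mathbf m}$. Thus $R_{\mathbf k}p_j=0$, and Lemma 2 gives

$$
\|R_{\mathbf k}(p_j-p)\|^2=\|R_{\mathbf k}p\|^2\le h_j^4\,\|p\|^2_{H^2_{\rm mix}} .
$$

Adding the terms proves (3). For (4), use $\mathbb E\|u\|\le(\mathbb E\|u\|^2)^{1/2}$ together with $\binom{j}{d-1}\le j^{d-1}/(d-1)!$ and $4^d/(d-1)!\le128/3<7^2$.

### 3.2 The empirical error on one grid

It remains to prove (5). This is the variance calculation for the orthogonal series estimators of Čencov [4], with a standard bound on the sum of the squared basis functions (see Birgé and Massart [2]).

A linear function $v$ with end values $a$ and $b$ on an interval of length $h$ satisfies

$$
\int v^2=\frac h3\,(a^2+ab+b^2)\ge\frac h4\max(a^2,b^2), \tag{6}
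$$

by completing the square. Hence $v(x)^2\le4\cdot2^k\|v\|^2$ for all $v\in\mathbb V_k$ and $x\in[0,1]$.

Let $(e_r)$ be an orthonormal basis of $\mathbb V_k$, fix $x$, and take $v=\sum_re_r(x)e_r$. Both $v(x)$ and $\|v\|^2$ equal $\sum_re_r(x)^2$, so this sum is at most $4\cdot2^k$. For the product basis $(\psi)$ of $\mathbb V_{\mathbf k}$, with $|\mathbf k|=j$, multiplying $d$ such bounds gives

$$
\sum_\psi\psi(x)^2\le4^d\,2^{j}\qquad\text{for all }x\in[0,1]^d .
$$

Each $\psi$ lies in $\mathbb S_j$, so Problem 1 gives $(p_j-p,\psi)=\frac1n\sum_i\psi(X_i)-\mathbb E\psi(X_1)$. By independence,

$$
\mathbb E\|P_{\mathbf k}(p_j-p)\|^2=\frac1n\sum_\psi\operatorname{Var}\psi(X_1)\le\frac1n\,\mathbb E\sum_\psi\psi(X_1)^2\le\frac{4^d\,2^j}{n}.
$$

This is (5), and Theorem 3 is proved. ∎

### 3.3 Nonzero boundary values

To include boundary functions, drop the requirement that members of $\mathbb V_k$ vanish at $0$ and $1$, and allow the entries of $\mathbf k$ to be zero. Now $\mathbb V_0$ consists of the linear functions, and we put $R_0=\mathrm{Id}$. Define $\mathbb S_j$ and $p_j$ by the same formulas as before.

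**Proposition 5** *With these spaces, let $j\ge1$ and let the data be independent with any common density $p\in H^2_{\rm mix}$. Then (3) holds with $\binom{j+d}{d-1}$ in place of $\binom{j}{d-1}$. Consequently (4) and (1) hold with a constant depending only on $d$.*

**Proof.** The proof of Lemma 1 is unchanged, with levels starting at $0$. For $k\ge1$, identity (2) is proved as before for $f$ with zero end values. It extends to every $f\in H^2(0,1)$, since subtracting a linear function changes neither $R_kf$ nor $f''$. Applying it in the variables with $k_s\ge1$ proves Lemma 2 with no boundary condition.

The estimates of the individual terms in subsections 3.1 and 3.2 are then unchanged. The two sums now have $\binom{j+d-1}{d-1}$ and $\binom{j+d}{d-1}$ terms, and the larger of these is at most $(d+1)^{d-1}j^{d-1}$. ∎
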